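# Critical exponents of higher-order information in Gaussian dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** As a linear stochastic system approaches an instability, the mutual information between its past and its future diverges. The recently introduced $\mathcal W$- and $\mathcal M$-information split this quantity into a lower-order and a higher-order part, and simulations suggest that the latter signals criticality. Here we determine which part diverges, and how fast, up to a bounded error. We treat both the unrestricted definition and its Gaussian estimator. The exponents are fixed by a rigidity property of the critical modes and can be computed by linear programming. Those of the estimator are dyadic fractions, while the unrestricted $\mathcal W$-information admits only the values $0$, $1$, $3/2$ and $2$. When a single real mode becomes unstable, $\mathcal M$-information stays bounded. At an oscillatory instability, its share of the total tends to $1$, $1/4$ or $0$, depending on how the phase advance over the lag compares with the spread of phases across units. The same critical point can therefore appear entirely higher-order or entirely lower-order, according to how it is sampled.

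## I. Introduction

When a system nears a critical point, is its growing predictability visible in pairs of units, or only in the whole? Numerical studies have found that collective measures of information peak near phase transitions [1], and such peaks are often read as signatures of criticality.

Liardi *et al.* [2] give this question a precise setting. Extending the union information of Refs. [3, 4], they define the $\mathcal W$-information as the least mutual information between past and future that is compatible with every source–target pair marginal. The remainder is the $\mathcal M$-information. In a Wilson–Cowan model, they observe that $\mathcal M$ is largest where the dynamics oscillate.

Since the total information diverges at a linear instability, at least one of the two parts must diverge too. We know of no result saying which, or at what rate. The difficulty is that $\mathcal W$ is an optimum over distributions that may become singular on several scales at once, and the unrestricted optimisation is not convex.

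Our contributions are as follows.

1. We compute the critical exponents of $\mathcal W$ and $\mathcal M$ for any number of units and critical modes, with and without the Gaussian restriction.
2. We classify real and oscillatory instabilities of autoregressive processes.
3. For $r$ randomly oriented critical modes, we show that the estimator switches from higher- to lower-order when the number of units is of order $r^2$.
4. We find the divergence rates of all sixteen atoms of the associated information decomposition at a generic two-unit oscillatory instability.

All proofs are in the Appendices.

## II. Higher-order information near a critical point

### A. Preliminaries: Two versions of the $\mathcal W$-information

Let $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_n)$ have a centred Gaussian joint law $P$. Let $\Delta_P$ be the set of all laws $Q$ with $Q(X_i,Y_j)=P(X_i,Y_j)$ for every $i,j$.

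**Definition 1** ([2])**.** Set
$$\mathcal W=\inf_{Q\in\Delta_P}I_Q(X;Y),\qquad \mathcal W_G=\inf_{Q\in\Delta_P\text{ Gaussian}}I_Q(X;Y).$$
With $I=I_P(X;Y)$, set $\mathcal M=I-\mathcal W$ and $\mathcal M_G=I-\mathcal W_G$.

The algorithm of Ref. [2] computes $\mathcal W_G$ and $\mathcal M_G$.

### B. Defining critical families and their layers

We consider families of covariances $\Sigma_\varepsilon$ of $(X,Y)$, where $\varepsilon\downarrow0$ measures the distance to a singular limit.

**Condition 1** (*Critical family*). After rescaling the variables, $\Sigma_\varepsilon=\Sigma_0+O(\varepsilon)$ and $\Sigma_\varepsilon\succeq c\varepsilon\,\mathrm{Id}$ for some $c>0$.

This covers vanishing observation noise, fast sampling of a nondegenerate linear diffusion, and the instabilities of Sec. III. We measure divergences in units of
$$\ell=\tfrac12\log(1/\varepsilon),$$
and call the coefficient of $\ell$ the *exponent*.

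Write $\Sigma_0$ as the Gram matrix of vectors $u_1,\dots,u_m,v_1,\dots,v_n\in\mathbb R^N$, the *loadings* of the sources and targets. The number of shared modes is
$$r=\dim\big(\operatorname{span}\{u_i\}\cap\operatorname{span}\{v_j\}\big).$$

Borrowing a term from rigidity theory [5], we call non-negative weights $(\alpha,\beta)$ a *stress* if
$$\sum_i\alpha_i u_iu_i^\top=\sum_j\beta_j v_jv_j^\top=:\Lambda .\tag{1}$$
Its *range* is the range of $\Lambda$. Sums of stresses are stresses, so one range contains all the others.

**Definition 2** (*Layers*). Put $V_0=\{0\}$. Given $V_{k-1}$, project all loadings onto $V_{k-1}^\perp$. Let $E_k$ be the largest range of a stress of the projected loadings, and put $V_k=V_{k-1}\oplus E_k$. Let $d$ be the number of non-zero layers $E_k$, and let $r_k=\dim E_k$.

Each layer is found by one linear program. By induction $V_k$ lies in both spans, so $r_1+\dots+r_d\le r$. Replacing projections by quotient maps shows that the $r_k$ are unchanged when one invertible linear map is applied to all loadings.

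### C. Calculating the exponents

Let $\theta_1\ge\theta_2\ge\cdots$ be the sequence in which $2^{1-k}$ appears $r_k$ times, for $k=1,\dots,d$, followed by zeros.

**Theorem 1.** *Under Condition 1,*
$$I=r\ell+O(1),\qquad \mathcal W_G=\Big(\sum_{k=1}^d\frac{r_k}{2^{k-1}}\Big)\ell+O(1),\qquad \mathcal W=(\theta_1+\theta_2)\,\ell+O(1).$$

In particular, both versions of $\mathcal W$ stay bounded exactly when every stress has $\Lambda=0$. They differ by a bounded amount exactly when $r_1+\dots+r_d\le2$.

The halving has a geometric origin. Suppose a symmetric matrix $M$ defines a quadratic form that is positive on every $u_i$ and negative on every $v_j$. The deformation $u_i\mapsto e^{-tM}u_i$, $v_j\mapsto e^{tM}v_j$ preserves all cross-covariances and shortens each loading by order $t$. The variance released can be replaced by independent noise, which lowers the mutual information.

Loadings that carry a stress cannot all be shortened, and may instead lengthen by order $t^2$. They have only variance $\varepsilon$ to spare, which permits $t\approx\sqrt\varepsilon$. The second layer thus receives noise of variance $\sqrt\varepsilon$, the third $\varepsilon^{1/4}$, and so on.

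## III. Results

### A. Instabilities of autoregressive processes

Consider the stationary process $Z_{t+1}=A_\varepsilon Z_t+\eta_t$, driven by Gaussian white noise of covariance $\Gamma+O(\varepsilon)$ with $\Gamma\succ0$. Take $X=Z_t$ and $Y=Z_{t+\tau}$ for a fixed lag $\tau\ge1$. Assume that
$$A_\varepsilon=T_\varepsilon\big(\operatorname{diag}(\lambda_1,\dots,\lambda_r)\oplus B_\varepsilon\big)T_\varepsilon^{-1},\qquad |\lambda_a|=1-\gamma_a\varepsilon+O(\varepsilon^2),\quad\gamma_a>0,$$
where all factors are $C^2$ up to $\varepsilon=0$ and $B_0$ has spectral radius below one. This holds for any smooth family whose critical eigenvalues are simple and reach the unit circle transversally.

**Proposition 1.** *The process satisfies Condition 1, as does any subset of its units. The loadings $u_i$ of the full process span $\mathbb R^r$, and $v_i=R^\tau u_i$ for an orthogonal matrix $R$. Equation (1) is equivalent to*
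$$\sum_i\alpha_iz_i^2=\sum_j\beta_j(A_0^\tau z)_j^2\quad\text{for all }z\text{ in the critical subspace of }A_0.\tag{2}$$

A stress is therefore a balance law between sums of single-unit energies at two times. The exponents do not depend on $\Gamma$.

**Real and normal instabilities.** If $A_0$ preserves length on its critical subspace, unit weights solve Eq. (2) and $r_1=r$.

**Corollary 1.** *If $r=1$, or if $A_0$ is a normal matrix, then $\mathcal M_G=O(1)$ and $\mathcal M=\max(r-2,0)\,\ell+O(1)$.*

For example, in the uniform autoregressive model of Ref. [2], $\mathcal M$ stays bounded and $\mathcal M/I\to0$ as the coupling becomes critical.

**Oscillatory instabilities.** Suppose the critical eigenvalues are a single pair $e^{\pm\mathrm i\omega}$ with $0<\omega<\pi$. Each non-zero entry of the eigenvector for $e^{\mathrm i\omega}$ assigns a phase to a unit. Define:

- the *phase spread* $s$, the length of the shortest arc of $\mathbb R/\pi\mathbb Z$ containing the phases of the observed units;
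- the *phase advance* $\delta\in[0,\pi/2]$, the distance from $\omega\tau$ to $\pi\mathbb Z$.

We assume $s>0$, which is automatic if all units are observed.

**Corollary 2.** *Here $I=2\ell+O(1)$. Up to bounded terms, both $\mathcal M$ and $\mathcal M_G$ equal*
$$\begin{cases}2\ell&\text{if }s<\delta,\\ \ell/2&\text{if }s=\delta<\pi/2,\\ 0&\text{otherwise.}\end{cases}$$
*For a two-unit system, the first case holds exactly when the diagonal entries of $A_0^\tau$ have opposite signs, and the second when exactly one of them vanishes.*

For two units, $\cos s$ is the limiting absolute correlation between them, and $\cos\delta$ is the limiting absolute autocorrelation at lag $\tau$. So $\mathcal M/I\to1$ precisely when each unit is more strongly correlated with the other than with its own future.

**Linearised neural dynamics.** At a Hopf point, an excitatory–inhibitory pair has Jacobian $\left(\begin{smallmatrix}a&-b\\c&-a\end{smallmatrix}\right)$ with $a,b,c>0$ and $\omega^2=bc-a^2$. Its eigenvector is $(b,a-\mathrm i\omega)$, so $\cos s=a/\sqrt{bc}$. The linearised dynamics therefore have $\mathcal M/I\to1$ when $|\cos\omega\tau|<a/\sqrt{bc}$, and $\mathcal M/I\to0$ when the inequality is reversed. The two outcomes alternate periodically with the lag.

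### B. Systems with many critical modes

**Chains.** Every finite sequence of positive integers $r_1,\dots,r_d$ occurs. Take orthonormal vectors $e_{k,a}$ with $1\le a\le r_k$, put $e_{0,1}=0$, and let
$$u_{k,a}=e_{k,a},\qquad v_{k,a}=e_{k,a}+e_{k-1,1}.$$
The left side of Eq. (1) is diagonal, which forces $\beta_{k,a}=0$ for $k\ge2$. Thus $E_1$ is spanned by the $e_{1,a}$, and projecting it out leaves a shorter system of the same form.

In particular, take $r$ independent standard sources, $X_0=0$, and $Y_k=X_k+X_{k-1}$ plus independent noise of variance $\varepsilon$. Then $\mathcal W_G$ has exponent $2-2^{1-r}$, while $\mathcal W$ has exponent $3/2$ for every $r\ge2$.

**Random loadings.** Let $u_1,\dots,u_n$ be independent standard Gaussian vectors in $\mathbb R^r$ with $n\ge r$, and let $v_i=Ru_i$ with $R$ orthogonal. Recall that $d=0$ makes the whole divergence higher-order, while $r_1=r$ makes $\mathcal M_G$ bounded.

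**Proposition 2.**

*(a) There is a universal $C$ such that, for every $R$ and $n\ge Cr^2$, we have $r_1=r$ with probability at least $1-e^{-n/C}$.*

*(b) If $r$ is even and $n\le r^2/4$, then for almost every $R\in SO(r)$ we have $d=0$ almost surely.*

*(c) If $R^2=-\mathrm{Id}$, then almost surely $d=0$ or $r_1=r$, and*
$$\Pr(d=0)=2^{1-n}\sum_{0\le k<r(r+2)/4}\binom{n-1}{k}.$$

Case (c) corresponds to sampling at a quarter period. There the transition is sharp as $r\to\infty$ and occurs at $n=r(r+2)/2$.

### C. The bounded remainder

When all modes are critical and lie in the first layer, we can also identify the limit of $\mathcal M_G$. Let $m=n$ and $Y=A_\varepsilon X+\sqrt\varepsilon\,\eta$, with $\eta$ Gaussian and independent of $X$. Suppose that $\operatorname{Cov}X\to C_0\succ0$, $\operatorname{Cov}\eta\to\Gamma\succ0$, and $A_\varepsilon=A+O(\varepsilon)$ with $A$ invertible. Let $\mathcal D$ be the space of diagonal matrices $D$ for which $A^\top DA$ is diagonal.

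**Proposition 3.** *If $\mathcal D$ contains a positive definite matrix, then*
$$\mathcal M_G\to\min_{D\in\mathcal D,\;D\succ0}\mathrm{KL}\big(\mathcal N(0,\Gamma)\,\|\,\mathcal N(0,D^{-1})\big).$$

For a two-unit oscillatory instability with $\tau=1$ and $A_{11}A_{22}>0$, the space $\mathcal D$ is spanned by $\operatorname{diag}(\beta_1,\beta_2)=\operatorname{diag}(|A_{21}A_{22}|,|A_{11}A_{12}|)$. The limit is
$$\log\frac{\beta_1\Gamma_{11}+\beta_2\Gamma_{22}}{2\sqrt{\beta_1\beta_2\det\Gamma}}.$$

For an Ornstein–Uhlenbeck process sampled at interval $\varepsilon$, we have $A=\mathrm{Id}$. The limit is then $\frac12\log\big(\prod_i\Gamma_{ii}/\det\Gamma\big)$, the total correlation of the driving noise, whatever the couplings.

## IV. Information decomposition at an oscillatory instability

For two sources and two targets, the BROJA-$\Phi$ID of Ref. [2] divides $I$ into sixteen atoms. Each is labelled redundant, unique or synergistic, once for the sources and once for the targets.

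**Corollary 3.** *Consider a two-unit oscillatory instability where both diagonal entries of $A_0^\tau$ are non-zero. Put $w=2$ if they have the same sign and $w=0$ otherwise. Up to bounded terms, the atoms are the following multiples of $\ell$.*

| Source \ Target | Redundant | Unique (each) | Synergistic |
|---|---|---|---|
| **Redundant** | $w$ | $-w$ | $w$ |
| **Unique (each)** | $-w$ | $w$ | $1-w$ |
| **Synergistic** | $w$ | $1-w$ | $w-2$ |

Some atom tends to $-\infty$ in either regime. When $w=2$, the doubly redundant atom grows as fast as $I$, although all four informations $I(X_i;Y_j)$ stay bounded. Individual atoms should therefore be interpreted with care near the onset of oscillations.

## V. Related work

For a single Gaussian target, union information is well understood. Barrett treated scalar targets [6], Sheelo, Golan and Pakman gave a closed form for two vector sources [7], and Kolchinsky studied Gaussian decompositions through the Blackwell order [8]. In these problems the target's law is fixed. For $\mathcal W$ the laws of both sides vary, which permits the deformation of Sec. II C.

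The behaviour of integrated information and $\Phi$ID atoms near transitions has been explored numerically [1, 9]. Analytical results near bifurcations exist for information flow [10, 11] and entropy production [12]. None of these works gives the asymptotics of $\mathcal W$ or $\mathcal M$.

The closest mathematical work is that of Connelly and Gortler [5]. They decide the universal rigidity of complete bipartite frameworks through separation by quadrics and a sequence of linear programs, and relate this to Tsirelson's statements on quantum correlation matrices [13]. Equation (1) and Definition 2 are linear analogues of their construction.

The rates $\varepsilon^{2^{1-k}}$ appear as one-sided bounds in Sturm's analysis of degenerate semidefinite programs [14], and Lemma 5 is a direct version of that argument. Sremac, Woerdeman and Wolkowicz [15] obtained partial converses along central paths. In our setting, Lemma 3 matches Sturm's rate in every layer and for every configuration.

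Finally, Lemma 4 combines a dyadic decomposition in the style of Li and El Gamal [16] with the support-counting argument that Albanna *et al.* [17] used for binary minimum-entropy models.

## VI. Conclusion

We determined how the divergence of predictive information at a Gaussian critical point is divided between $\mathcal W$ and $\mathcal M$. Criticality alone does not make $\mathcal M$ large. For one or two critical modes, $\mathcal M$ diverges exactly when no balance law between single-unit energies covers all the modes, and this depends on the lag and on which units are observed.

The error terms depend on the loadings and are not uniform near the boundaries between regimes. The results do not cover critical Jordan blocks or the nonlinear regime beyond a bifurcation, so they do not directly describe the Wilson–Cowan simulations of Ref. [2]. We also leave open whether Proposition 3 holds for the unrestricted $\mathcal M$ of two units.

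## Appendix A: Reduction to a normal form

Throughout, $\varepsilon$ is small. The positive constants $c,C$ may depend on the family, but not on $\varepsilon$ or on the choice of $Q\in\Delta_P$.

**Lemma 1.** *It suffices to prove Theorem 1 when $\Sigma_\varepsilon=\Sigma_0+\varepsilon\,\mathrm{Id}$ and all loadings are non-zero.*

*Proof.* Let $f$ be any of $I,\mathcal W,\mathcal W_G$, viewed as a function of the covariance. It is invariant under scaling, and bounded on matrices between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$. Adding independent feasible vectors and applying data processing gives $f(\Sigma+\Sigma')\le f(\Sigma)+f(\Sigma')$.

The matrix $B=(\Sigma_\varepsilon-\Sigma_0)/\varepsilon$ is bounded, and $x^\top Bx\ge c|x|^2$ on $\ker\Sigma_0$. Split vectors along $\ker\Sigma_0$ and its orthogonal complement. For a large constant $K$, this gives $B+K\Sigma_0\succeq\frac c2\mathrm{Id}$, and we may also assume $K\ge\|B\|+1$. Hence
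$$\Sigma_\varepsilon=(1-K\varepsilon)\big(\Sigma_0+\tfrac c4\varepsilon\,\mathrm{Id}\big)+\varepsilon B',\qquad \Sigma_0+K\varepsilon\,\mathrm{Id}=\Sigma_\varepsilon+\varepsilon B'',$$
with $B',B''$ bounded and uniformly positive definite. Therefore
$$f(\Sigma_0+K\varepsilon\,\mathrm{Id})-C\le f(\Sigma_\varepsilon)\le f(\Sigma_0+\tfrac c4\varepsilon\,\mathrm{Id})+C.$$
Rescaling $\varepsilon$ changes $\ell$ by a constant. Finally, in the normal form a variable with zero loading is independent of all others. Deleting it changes neither $f$ nor the layers. ∎

We use this normal form in Appendices B and C. In it, the log-determinant of a principal block is $-2\ell$ times the nullity of the corresponding block of $\Sigma_0$, plus $O(1)$. The Gaussian formula for mutual information gives
$$I=\big(\operatorname{rank}\{u_i\}+\operatorname{rank}\{v_j\}-\operatorname{rank}\{u_i,v_j\}\big)\ell+O(1)=r\ell+O(1).\tag{3}$$

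Put $\varepsilon_k=\varepsilon^{2^{1-k}}$ for $k\le d$, and $\varepsilon_{d+1}=1$. The *depth* $k(u)$ of a loading $u$ is the least $k\le d$ with $u\in V_k$, or $d+1$ if there is none.

## Appendix B: Upper bounds

### 1. A Gaussian construction

**Lemma 2.** *For each $1\le k\le d+1$ there is a symmetric matrix $M_k$ with $M_kV_{k-1}=\{0\}$ and*
$$u_i^\top M_ku_i\ge0\ge v_j^\top M_kv_j\quad\text{for all }i,j.$$
*The inequality is strict for every loading outside $V_{\min(k,d)}$.*

*Proof.* Tucker's theorem [18] states the following. For finitely many vectors $a_p$ in a Euclidean space, there are weights $\gamma_p\ge0$ and a vector $M$ such that $\sum_p\gamma_pa_p=0$, and $\langle M,a_p\rangle\ge0$ and $\gamma_p+\langle M,a_p\rangle>0$ for every $p$.

Apply it to the symmetric matrices $\tilde u_i\tilde u_i^\top$ and $-\tilde v_j\tilde v_j^\top$ on $V_{k-1}^\perp$, where tildes denote projections. The weights form a stress. Any loading with positive weight therefore projects into $E_k$, and $E_{d+1}=\{0\}$. ∎

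**Lemma 3.** *The set $\Delta_P$ contains the law of a model*
$$X_i=\langle e^{-M}u_i,\xi\rangle+\sigma_i\zeta_i,\qquad Y_j=\langle e^{M}v_j,\xi\rangle+\rho_j\zeta_j',\tag{4}$$
*where $\xi,\zeta,\zeta'$ are independent standard Gaussian vectors, $M$ is symmetric with $\|M\|\le\frac12$, and*
$$\sigma_i^2\ge c\,\varepsilon_{k(u_i)},\qquad\rho_j^2\ge c\,\varepsilon_{k(v_j)}.$$
*Consequently, $\mathcal W_G\le\sum_kr_k2^{1-k}\ell+C$.*

*Proof.* Take $M=\kappa\sum_{k=1}^{d+1}\sqrt{\varepsilon_k}\,M_k$ for a small constant $\kappa>0$. Let $u=u_i$ have depth $k$. Since $M_lu=0$ for $l>k$,
$$|Mu|^2\le C\kappa^2\varepsilon_k.\tag{5}$$
Every term of $u^\top Mu$ is non-negative. If $2\le k\le d$, the term with index $k-1$ is at least $c\kappa\sqrt{\varepsilon_{k-1}}=c\kappa\varepsilon_k$. If $k=d+1$, the term with index $d+1$ is at least $c\kappa\varepsilon_k$. These constants do not depend on $\kappa$.

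Using $e^{-2x}\le1-2x+4x^2$ for $|x|\le\frac12$, we obtain
$$\sigma_i^2:=|u|^2+\varepsilon-|e^{-M}u|^2\ \ge\ \varepsilon+2u^\top Mu-4|Mu|^2.$$
For small fixed $\kappa$, this is at least a positive multiple of $\varepsilon_k$. In the remaining case $k=1\le d$, the term $\varepsilon$ supplies the same bound. The targets are treated in the same way with $-M$.

The model has the prescribed variances, and $\langle e^{-M}u_i,e^Mv_j\rangle=\langle u_i,v_j\rangle$. So its law lies in $\Delta_P$.

Let $\Pi_k$ be the projection onto $E_k$. Then
$$S:=\sum_i\sigma_i^{-2}u_iu_i^\top\preceq C\Big(\mathrm{Id}+\sum_{k\le d}\varepsilon_k^{-1}\Pi_k\Big).$$
As $X$ and $Y$ are independent given $\xi$,
$$\mathcal W_G\le I(X;\xi)=\tfrac12\log\det(e^{2M}+S)-\operatorname{tr}M\le\sum_{k\le d}\frac{r_k}2\log\frac1{\varepsilon_k}+C.\qquad∎$$

### 2. Compression of the latent variable

Write $|a\wedge b|^2=|a|^2|b|^2-\langle a,b\rangle^2$.

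**Lemma 4.** *Let $X_i=\langle a_i,\xi\rangle+\zeta_i$ and $Y_j=\langle b_j,\xi\rangle+\zeta_j'$, with $\xi,\zeta,\zeta'$ as above. Put*
$$\Theta=\max_{i,j}\big(1+|a_i|^2+|b_j|^2+|a_i\wedge b_j|^2\big).$$
*Then $\mathcal W\le\frac12\log\Theta+C$, where $C$ depends only on $m,n,N$.*

*Proof.* Let $f$ be the density of $\mathcal N(z,1)$. For $h\ge0$, let $f_h$ equal the infimum of $f$ on each dyadic interval of length $2^{-h}$, and put $f_{-1}=0$. The identity $f=\sum_h(f_h-f_{h-1})$ expresses $f$ as a mixture of uniform laws on dyadic intervals. Intervals shorter than $2^{-h}$ have total weight $\int(f-f_h)\le2^{-h}$, since $f$ has total variation below one.

We can thus generate the model in three stages. First draw $\xi$. Then draw conditionally independent intervals $J_i,K_j$ from the mixtures with means $\langle a_i,\xi\rangle,\langle b_j,\xi\rangle$. Finally draw an independent uniform point in each interval.

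Let $L$ be the least integer $h\ge1$ such that $|\xi|\le h$, and every interval has length at least $2^{-h}$ and distance at most $h$ from the corresponding mean. Gaussian tail bounds give $\Pr(L>h)\le C2^{-h}$. Hence $\mathbb EL$ and the entropy $H(L)$ are bounded.

Given $L=h$, the rectangle $J_i\times K_j$ lies in the $3h$-neighbourhood of the solid ellipse
$$\{(\langle a_i,x\rangle,\langle b_j,x\rangle):|x|\le h\}.$$
Its semi-axes $hs_1,hs_2$ satisfy $(1+s_1^2)(1+s_2^2)\le\Theta$. So the neighbourhood has area at most
$$4h^2(s_1+3)(s_2+3)\le40h^2\sqrt\Theta.$$
There are $(h+1)^2$ possible shapes of rectangle. Those of a given shape are disjoint and have area at least $4^{-h}$. Thus $(J_i,K_j)$ takes at most $C8^h\sqrt\Theta$ values.

By Carathéodory's theorem, the conditional law of the whole list of intervals can be replaced by one with at most $1+mnC8^h\sqrt\Theta$ atoms and the same law for each $(J_i,K_j)$. Make this replacement for every $h$, call the resulting random list $T$, and draw the uniform points as before.

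All source–target marginals are preserved, and the sources and targets are independent given $T$. Therefore
$$\mathcal W\le H(T)\le H(L)+H(T\mid L)\le\tfrac12\log\Theta+C.\qquad∎$$

**Proposition 4.** $\mathcal W\le(\theta_1+\theta_2)\ell+C$.

*Proof.* Since $\mathcal W$ depends only on pair marginals and is unchanged by rescaling variables, we may apply Lemma 4 to Eq. (4), with $a_i=e^{-M}u_i/\sigma_i$ and $b_j=e^Mv_j/\rho_j$. The term of $\Theta$ indexed by $(i,j)$ is at most
$$(1+|a_i|^2)(1+|b_j|^2)\le\frac{C}{\varepsilon_{k(u_i)}\,\varepsilon_{k(v_j)}}.$$
This is at most $C\varepsilon^{-\theta_1-\theta_2}$, unless $r_1=1$ and both loadings lie in $V_1$.

In that case $u_i$ and $v_j$ are parallel, and by Eq. (5) each is moved by $O(\sqrt\varepsilon)$. Hence $|e^{-M}u_i\wedge e^Mv_j|^2\le C\varepsilon$, and the term is at most $C/\varepsilon$. ∎

## Appendix C: Lower bounds

We use Shannon's lower bound. If $F$ is a nondegenerate Gaussian vector and $G$ is any square-integrable vector of the same dimension, then
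$$I(F;G)\ge\frac12\log\frac{\det\operatorname{Cov}F}{\det\mathbb E[(F-G)(F-G)^\top]}.\tag{6}$$

**Lemma 5.** *For any loadings and $0<t\le1$, suppose that centred variables satisfy*
$$\mathbb EX_iY_j=\langle u_i,v_j\rangle,\qquad\mathbb EX_i^2\le|u_i|^2+t,\qquad\mathbb EY_j^2\le|v_j|^2+t.\tag{7}$$
*Let $(\alpha,\beta)$ be a stress, $\Lambda^+$ the pseudoinverse of its matrix, and $\Pi$ the projection onto its range. Define*
$$F=\Lambda^+\sum_i\alpha_iu_iX_i,\qquad G=\Lambda^+\sum_j\beta_jv_jY_j,$$
*and the residuals $X_i'=X_i-\langle u_i,F\rangle$ and $Y_j'=Y_j-\langle v_j,G\rangle$. Then:*

*(a) $\mathbb E[FG^\top]=\Pi$ and $\mathbb E[X_i'G]=\mathbb E[Y_j'F]=0$.*

*(b) $\mathbb E|F-G|^2+\sum_i\alpha_i\mathbb E(X_i')^2+\sum_j\beta_j\mathbb E(Y_j')^2\le Ct$.*

*(c) The residuals satisfy Eq. (7) for the loadings $u_i-\Pi u_i$ and $v_j-\Pi v_j$, with $C\sqrt t$ in place of $t$.*

*Proof.* Equations (1) and (7) give $\mathbb E[FY_j]=\Pi v_j$ and $\mathbb E[GX_i]=\Pi u_i$. Part (a) follows.

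Every loading with positive weight lies in the range of $\Lambda$. So $\sum_i\alpha_iu_iX_i=\Lambda F$, and similarly for $G$. Expanding squares,
$$\sum_i\alpha_i(X_i')^2+\sum_j\beta_j(Y_j')^2+(F-G)^\top\Lambda(F-G)=\sum_i\alpha_iX_i^2+\sum_j\beta_jY_j^2-2F^\top\Lambda G.$$
Each of $\sum_i\alpha_i|u_i|^2$, $\sum_j\beta_j|v_j|^2$ and $\mathbb E[F^\top\Lambda G]$ equals $\operatorname{tr}\Lambda$. The right side therefore has expectation at most $t(\sum_i\alpha_i+\sum_j\beta_j)$. Since $F-G$ lies in the range of $\Lambda$, this proves (b).

By (a), $\mathbb EX_i'Y_j'=\mathbb EX_i'Y_j=\langle u_i,v_j-\Pi v_j\rangle$. By (b) and Cauchy–Schwarz,
$$\mathbb E[FX_i]=\Pi u_i+O(\sqrt t),\qquad\mathbb E[FF^\top]=\Pi+O(\sqrt t).$$
Hence $\mathbb E(X_i')^2\le|u_i|^2-|\Pi u_i|^2+C\sqrt t$, and likewise for $Y_j'$. This proves (c). ∎

**Proposition 5.** $\mathcal W_G\ge\sum_kr_k2^{1-k}\ell-C$ *and* $\mathcal W\ge(\theta_1+\theta_2)\ell-C$.

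*Proof.* We may assume $d\ge1$. Every $Q\in\Delta_P$ satisfies Eq. (7) with $t=\varepsilon$. Apply Lemma 5 successively with fixed stresses of ranges $E_1,\dots,E_d$. This gives random vectors $F_k,G_k\in E_k$, linear in $X$ and $Y$ respectively, with
$$\mathbb E|F_k-G_k|^2\le C\varepsilon_k.$$
Later vectors are linear combinations of earlier residuals. Part (a) therefore shows that $\mathbb E[F_kG_l^\top]$ equals $\Pi_k$ for $k=l$ and vanishes otherwise.

Put $F=\sum_kF_k$ and $G=\sum_kG_k$. On $V_d$ we have $\operatorname{Cov}F=\mathrm{Id}+o(1)$, uniformly in $Q$. By Hadamard's inequality, the denominator in Eq. (6) is at most $C\prod_k\varepsilon_k^{r_k}$. If $Q$ is Gaussian, then so is $F$, and data processing gives the first claim.

Now let $Q$ be arbitrary. Each single variable is still Gaussian. Choose $i$ with positive weight in the first stress. Part (b) gives $\mathbb E(X_i-\langle u_i,G_1\rangle)^2\le C\varepsilon$, so Eq. (6) yields
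$$I_Q(X_i;Y)\ge\ell-C.$$
This suffices if $\theta_2=0$.

Otherwise, put $k=1$ if $r_1\ge2$ and $k=2$ if $r_1=1$, so that $\varepsilon_k=\varepsilon^{\theta_2}$. The projected target loadings with positive weight in the $k$th stress span $E_k$. We can thus choose such a $j$ with $v_j$ not parallel to $u_i$. Then $I_Q(X_i;Y_j)\le C$.

By part (b), $\mathbb E\big(Y_j-\langle v_j,\sum_{l\le k}F_l\rangle\big)^2\le C\varepsilon_k$. Hence $I_Q(X;Y_j)\ge\theta_2\ell-C$. The chain rule now gives
$$\begin{aligned}I_Q(X;Y)&\ge I_Q(X_i;Y)+I_Q(X;Y_j\mid X_i)\\&=I_Q(X_i;Y)+I_Q(X;Y_j)-I_Q(X_i;Y_j)\\&\ge(1+\theta_2)\ell-C.\qquad∎\end{aligned}$$

*Proof of Theorem 1.* Combine Lemma 1, Eq. (3), Lemma 3 and Propositions 4 and 5. ∎

## Appendix D: Derivations for the dynamical results

*Proof of Proposition 1.* Let $C_\varepsilon$ be the stationary covariance. In the basis given by $T_\varepsilon$, its critical block has entries $\tilde\Gamma_{ab}/(1-\lambda_a\bar\lambda_b)$, where $\tilde\Gamma$ is the transformed noise covariance. The other blocks are bounded.

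Each denominator either stays away from zero or equals $g\varepsilon+O(\varepsilon^2)$ with $\operatorname{Re}g=\gamma_a+\gamma_b>0$. Hence $\varepsilon C_\varepsilon=C_0+O(\varepsilon)$. Since $\tilde\Gamma\succeq c\,\mathrm{Id}$, the critical block dominates $c\operatorname{diag}\big((1-|\lambda_a|^2)^{-1}\big)$. So the range of $C_0$ is the whole critical subspace.

Write $C_0=UU^\top$, where $U$ is real with $r$ columns. The Lyapunov equation gives $A_0C_0A_0^\top=C_0$, so $A_0U=UR^\top$ with $R$ orthogonal. The loadings of $\sqrt\varepsilon\,(X,Y)$ are the rows $u_i$ of $U$ and the vectors $R^\tau u_i$. Evaluating Eq. (1) as a quadratic form at $x$, with $z=Ux$, gives Eq. (2).

Finally, $\operatorname{Cov}X$ and $\operatorname{Cov}(Y\mid X)$ both dominate the noise covariance, and $A_\varepsilon^\tau$ is bounded. So $\operatorname{Cov}(X,Y)\succeq c\,\mathrm{Id}$ before rescaling. Condition 1 passes to principal submatrices. ∎

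*Proof of Corollary 2.* If $y$ is the critical eigenvector, the preceding proof shows that $C_0$ is proportional to $\operatorname{Re}(yy^*)$. Identifying $\mathbb R^2$ with $\mathbb C$, we may take $u_i=y_i$ and $v_i=e^{\mathrm i\omega\tau}y_i$.

Positive semidefinite $2\times2$ matrices of trace one form a disc, whose interior consists of those of rank two. A loading of phase $\phi$ corresponds to the boundary point $e^{2\mathrm i\phi}$. Let $K$ be the convex hull of the source points, and $K'$ that of the target points. Normalised non-zero stress matrices are exactly the points of $K\cap K'$.

After a rotation and possibly a reflection, the source phases lie in $[0,s]$ and the target phases in $[\delta,\delta+s]$, with all four endpoints attained. There are four cases.

- If $s\ge\pi/2$, no open half-circle contains the source points. Both hulls then contain the centre, so $r_1=2$.
- If $\delta<s<\pi/2$, the two chords joining the endpoints cross or coincide. Again $r_1=2$.
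- If $s<\delta$, the arcs and hence the hulls are disjoint. So $d=0$.
- If $s=\delta<\pi/2$, the hulls meet in one boundary point, so $r_1=1$. As $s>0$, both families have a non-zero projection onto the line $V_1^\perp$. Thus $r_2=1$.

Theorem 1 gives the exponents.

For two units, write $A_0^\tau=\cos(\omega\tau)\mathrm{Id}+\sin(\omega\tau)J$, where $J^2=-\mathrm{Id}$ and $\operatorname{tr}J=0$. The eigenvector $(J_{12},\mathrm i-J_{11})$ gives $\cot s=|J_{11}|$. The product of the diagonal entries is therefore $\cos^2\delta-\cot^2s\,\sin^2\delta$, which has the sign of $s-\delta$. Both entries vanish exactly when $s=\delta=\pi/2$. ∎

*Proof of Proposition 2.* (a) The $u_i$ span almost surely. If $r_1<r$, Lemma 2 then gives $M\ne0$ such that every $u_i$ lies in
$$B_M=\{u:\ u^\top Mu\ge0\ge(Ru)^\top M(Ru)\}.$$
For fixed $M\ne0$, the two conditions have Gaussian probabilities summing to one. So $\Pr(B_M)\le\frac12$.

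Each condition is linear in $M$, so the sets $B_M$ form a class of VC dimension $O(r^2)$. For such a class and $n\ge Cr^2$, the Vapnik–Chervonenkis inequality [19] puts all empirical frequencies within $\frac14$ of their probabilities, except with probability $e^{-n/C}$. On that event no $B_M$ contains the whole sample.

For the other parts, write $r=2p$. When $R^2=-\mathrm{Id}$, identify $u_i$ with $z_i\in\mathbb C^p$ and $R$ with multiplication by $\mathrm i$. Each real quadratic form is uniquely $z^*Hz+\operatorname{Re}(z^\top Sz)$, with $H$ Hermitian and $S$ complex symmetric. Accordingly, $u_iu_i^\top$ and $v_iv_i^\top$ correspond linearly to the pairs $(z_iz_i^*,\pm z_iz_i^\top)$. The two components range over spanning subsets of real spaces of dimensions $p^2$ and $q=p(p+1)$.

(b) For this $R$, generic $z_i$ and $n\le p^2$, taking sums and differences shows that the $2n$ matrices are linearly independent. Their Gram determinant is analytic on the connected manifold $SO(r)\times\mathbb R^{rn}$, so it is non-zero almost everywhere. Independence excludes every non-zero stress.

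(c) The vectors $z_iz_i^\top\in\mathbb R^q$ are independent and symmetrically distributed, and lie in any given hyperplane through the origin with probability zero. By Wendel's theorem [20], such vectors lie in a common open half-space through the origin with probability $2^{1-n}\sum_{k<q}\binom{n-1}k$. In that event there is no non-zero stress.

Otherwise, $\sum_i\alpha_iz_iz_i^\top=0$ for some non-zero $\alpha\ge0$, and $(\alpha,\alpha)$ is a stress. By general position, at least $q+1\ge r$ weights are positive, and the corresponding $u_i$ span $\mathbb R^r$. ∎

*Proof of Proposition 3.* The divergence equals $\frac12(\operatorname{tr}D\Gamma-n-\log\det D\Gamma)$. It attains its minimum at some $D_*\succ0$, where $D_*^{-1}-\Gamma$ is orthogonal to $\mathcal D$. In particular $\operatorname{tr}D_*\Gamma=n$, and the minimum is $-\frac12\log\det D_*\Gamma$.

Put $b=n\ell+\frac12\log\det(AC_0A^\top)$. Then $I=b-\frac12\log\det\Gamma+o(1)$. We must show that $\mathcal W_G=b+\frac12\log\det D_*+o(1)$.

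For Gaussian $Q\in\Delta_P$, let $\varepsilon S_Q$ be the covariance of $Y-AX$. Because $D_*$ and $A^\top D_*A$ are diagonal, $\operatorname{tr}D_*S_Q$ is fixed by the pair marginals. It therefore equals its value under $P$, which is $n+o(1)$.

Thus $S_Q$ is bounded, and the arithmetic–geometric mean inequality gives $\det S_Q\le(1+o(1))/\det D_*$. Also
$$\operatorname{Cov}_QY=\mathbb E[YX^\top]A^\top+O(\sqrt\varepsilon)=AC_0A^\top+o(1).$$
Equation (6) now gives the lower bound.

For the upper bound, $\mathcal D^\perp$ consists of the matrices $H'+AHA^\top$ with $H,H'$ symmetric and zero on the diagonal. Choose them so that $\Gamma+H'+AHA^\top=D_*^{-1}$. Add $\varepsilon H$ to $\operatorname{Cov}X$ and $\varepsilon H'$ to $\operatorname{Cov}Y$, keeping the cross-covariance.

The Schur complement of the source block becomes $\varepsilon D_*^{-1}+o(\varepsilon)\succ0$. This defines a Gaussian law in $\Delta_P$ with the required mutual information. ∎

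*Proof of Corollary 3.* The atoms are the unique solution of a fixed linear system [2]. Its inputs are nine mutual informations, six BROJA redundancies and $\mathcal W$. It suffices to find each input up to $O(1)$.

The off-diagonal entries of $A_0^\tau$ vanish only if $A_0^\tau=\pm\mathrm{Id}$, that is, if $\delta=0$. In that resonant case the sampled system does not oscillate, and the corollary is to be read with $\delta>0$. All four entries are then non-zero, so no $v_j$ is parallel to a $u_i$.

Theorem 1, applied to subsystems, gives exponent $0$ for $I(X_i;Y_j)$, exponent $1$ for $I(X_i;Y)$ and $I(X;Y_j)$, and exponent $2$ for $I$. By Corollary 2, $\mathcal W$ has exponent $w$.

The redundancy about a target $T$ is $I(X_1;T)+I(X_2;T)-I^\cup$, where $I^\cup$ minimises $I_Q(X;T)$ with the laws of $(X_i,T)$ fixed. For $T=Y_j$, the conditionally independent coupling gives $0\le I^\cup\le I(X_1;T)+I(X_2;T)$. So this redundancy is bounded.

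For $T=Y$, use the rescaled variables. Every feasible law has the original Gaussian marginal for $Y$. It also satisfies $\mathbb E|X-A_0^{-\tau}Y|^2=O(\varepsilon)$, since each coordinate involves only one $X_i$. Equation (6) and $I^\cup\le I$ give $I^\cup=2\ell+O(1)$, so this redundancy is bounded too. Exchanging $X$ and $Y$ handles the other three.

Substitution shows that the table solves the linear system with these exponents. ∎
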